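# Bounded Latent Matrix Pursuit Unmixes Two Score Lists with Log-concave Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion combines the score lists of several models into one ranking. Robust late fusion does so by fitting a matrix of small trace norm to the pairwise comparisons in the lists. With two lists, the loss is indifferent on every pair where they disagree, and the trace norm alone decides. We ask which ranking it chooses. We restrict the matrix entries to $[-1,1]$, and assume that the lists are unknown increasing transforms of $\alpha+\beta$ and $\alpha-\beta$, with $\alpha,\beta$ independent and log-concave. For $m$ independent test examples and a loss weight $1/m\ll\lambda\le(\log m)^{-17}$, we prove that the fraction of pairs on which the fused ranking differs from the ranking by $\alpha$ tends to zero in probability. For Gaussian sources, the program is therefore asymptotically equivalent to adding the normal quantiles of the two ranks. We also determine its optimal value per example up to $o(1)$, in terms of one absolute constant. The program without the entry bound remains open.

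## 1. Introduction

Combining models trained on different features is a standard step in object categorization and video event detection. The scores of these models are seldom on a common scale. Robust Late Fusion (**RLF**) [17] therefore keeps only the pairwise comparisons in each list. It fits one skew-symmetric matrix to them under a trace norm penalty and ranks the examples by its row averages. Pan, Lai, Liu and Yan [12] call this problem Low-rank Latent Matrix Pursuit (**LLMP**) and give a fast divide-and-conquer method for it.

In this paper we ask what the trace norm contributes to the fused ranking. For a fixed odd number of lists it contributes little: unless the loss weight is very small, the solution approaches the majority vote (Proposition 1). Two lists are different, because each disputed pair is a tied vote. The obvious way to break these ties is to average the two ranks, which is the Borda count. *Which rule does the trace norm use?*

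We answer this question for LLMP with entries restricted to $[-1,1]$, when the lists are increasing transforms of $\alpha+\beta$ and $\alpha-\beta$ for independent log-concave $\alpha,\beta$. Our range of weights includes the value $\lambda=m^{-1/2}$ analyzed in [12]. There are two main findings.

1. The program asymptotically ranks by the common signal $\alpha$, although it is given neither the transforms nor the distributions. No fixed formula in the two percentiles does this for all such models.
2. For Gaussian sources the limit is the sum of normal scores. When two models observe a Gaussian relevance with independent, equally strong Gaussian noise, this rule is Bayes optimal and the Borda count is not.

## 2. Related Work

RLF was introduced by Ye *et al.* [17]. The guarantees in [12] follow robust principal component analysis [3], and assume an incoherent low-rank matrix corrupted on uniformly random supports. Gleich and Lim [6] recover scores by completing a rank-two matrix of score differences. Other analyses treat independently noisy comparisons [13]. These results do not cover our setting. Our errors are strongly dependent, and our target is a sign matrix of rank at least $m-1$ [10].

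The logarithmic growth of factorization norms of a single total order goes back to Kwapień and Pełczyński [9]. Srinivasan and Yehudayoff [14] determined the corresponding discrepancy with its sharp leading constant. We need the next term of the expansion, for a partial order, because that term selects the ranking. Averaging a one-dimensional bound over chains is familiar from the entropy of partial orders [7].

Our input model is a post-nonlinear mixture in the sense of Taleb and Jutten [16], for which dedicated separation methods exist. Our contribution is that bounded LLMP separates it without modelling it. Adding normal quantiles is the classical rule of Stouffer [15]. Elvey Price and Park [5] recently showed that a hyperplane in normal-quantile coordinates describes the limit shape of random antichains, a different problem in which the same coordinates appear. To our knowledge, the ranking selected by the trace norm has not been identified before.

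## 3. Problem Formulation

Given $n$ score lists on $m$ examples, let $T^{(i)}_{jk}=\operatorname{sign}(s^{(i)}_j-s^{(i)}_k)$. LLMP is
$$\min_{T=-T^\top}\ \|T\|_*+\lambda\sum_{i=1}^n\|T^{(i)}-T\|_1,\tag{1}$$
where $\|\cdot\|_1$ is the entrywise norm. The fused scores are $s_j=\frac1m\sum_kT_{jk}$.

*Bounded LLMP* adds the constraint $|T_{jk}|\le1$, which every input matrix satisfies. For $n=2$ and $\lambda>1/2$ the constraint is redundant, since clipping lowers the objective. For the smaller weights studied here it is an additional restriction.

**Model.** There are two lists,
$$s^{(1)}_j=f_1(\alpha_j+\beta_j),\qquad s^{(2)}_j=f_2(\alpha_j-\beta_j),\tag{2}$$
with $f_1,f_2$ strictly increasing. All $\alpha_j,\beta_j$ are independent. The $\alpha_j$ have density $p$ and the $\beta_j$ have density $q$. Both densities are log-concave and do not depend on $m$.

Put $\sigma_{jk}=\operatorname{sign}(\alpha_j-\alpha_k)$. Call a pair *concordant* if $|\beta_j-\beta_k|<|\alpha_j-\alpha_k|$. On such a pair both lists report $\sigma_{jk}$. On the other pairs they almost surely disagree, and the loss $|1-T_{jk}|+|1+T_{jk}|=2$ is constant. Thus, with $\kappa=2\lambda m$, bounded LLMP minimizes
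$$J(T)=\frac{\|T\|_*}{m}+\frac{\kappa}{m^2}\sum_{(j,k)\text{ concordant}}(1-\sigma_{jk}T_{jk}),\tag{3}$$
where the sum is over ordered pairs.

## 4. A Multi-scale Solution

The minimum of (3) has order $\log\kappa$, but we must locate it to within $o(1)$. We do this in three steps.

**(1) Blurring the ranking.** We smooth the comparisons $\sigma_{jk}$ at a width adapted to the local density. This gives an upper bound.

**(2) Averaging over chains.** We restrict an arbitrary feasible matrix to random curves along which both scores increase. Their slopes fill the cone of concordant directions uniformly. Fourier analysis along the curves gives a matching lower bound.

**(3) Analyzing equality.** Near-optimality forces the Gram vectors of the matrix to have almost no energy at each fixed negative frequency along these curves. A function with only positive frequencies is determined by any part of its past. Our curves branch, so in the limit the matrix cannot depend on $\beta$.

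**Remark.** The curves use the dynamics of reflective slice sampling [11].

## 5. Efficient Algorithm for Gaussian Sources

Suppose the two scores are increasing transforms of a standard bivariate normal pair $(\xi,\zeta)$ with correlation in $(-1,1)$. This includes two independent lists. Then (2) holds with $\alpha=(\xi+\zeta)/2$ and $\beta=(\xi-\zeta)/2$. In this case the following $O(m\log m)$ procedure asymptotically reproduces the ranking of bounded LLMP. Here $\Phi$ is the standard normal distribution function.

**Algorithm 1: Normal score fusion**

1. Sort each list to obtain ranks $r^{(1)}_j,r^{(2)}_j\in\{1,\dots,m\}$.
2. Output the scores $\Phi^{-1}\big(r^{(1)}_j/(m+1)\big)+\Phi^{-1}\big(r^{(2)}_j/(m+1)\big)$.

## 6. Theoretical Analysis

We begin with the simple observation that motivates the two-list problem.

**Proposition 1.** *Let $n$ be odd, let the lists have no ties, and let $T^{\rm maj}$ be their entrywise majority. Every minimizer of (1), with or without the entry bound, satisfies $\|T-T^{\rm maj}\|_1\le C_n\,m(\log m)^n/\lambda$.*

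The first theorem identifies the ranking chosen for two lists.

**Theorem 1.** *Assume model (2), $\lambda m\to\infty$ and $\lambda\le(\log m)^{-17}$. Uniformly over the minimizers $T$ of bounded LLMP,*
$$\frac1{m^2}\sum_{j,k}\big|T_{jk}-\operatorname{sign}(\alpha_j-\alpha_k)\big|\to0\quad\text{in probability}.$$
*Consequently, the fraction of pairs with $(s_j-s_k)(\alpha_j-\alpha_k)\le0$ tends to zero in probability.*

The second theorem gives the optimal value. Write $\operatorname{Ent}(p)=-\int p\log p$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, under the assumptions of Theorem 1,*
$$\mathbb E\,\Big|\min J-\frac{\log\kappa+\operatorname{Ent}(p)-\operatorname{Ent}(q)}{\pi}-C_0\Big|\to0.$$

**Corollary 1.** *Let $\lambda$ be as in Theorem 1.*

*(a) In the setting of Section 5, the fraction of pairs ordered differently by bounded LLMP and Algorithm 1 tends to zero in probability.*

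*(b) Let $s_j^{(i)}=f_i(\rho_j+\epsilon^{(i)}_j)$, with i.i.d. normal relevances $\rho_j$ and independent i.i.d. normal noises, both of positive variance. The expected fraction of pairs that bounded LLMP misorders relative to $\rho$ is asymptotically minimal among all fusion rules, including those that know $f_1,f_2$. For the Borda count it is asymptotically strictly larger.*

All proofs are in the supplementary material.

## 7. Examples

Let $D$ be the common distribution function of $\alpha\pm\beta$ when $\beta$ is symmetric. By Theorem 1, the limiting rule ranks an example with percentiles $(a,b)$ by $D^{-1}(a)+D^{-1}(b)$. Table 1 evaluates this formula. We report no numerical experiments.

Table 1. Scores of two examples, given by their percentiles. The preferred example is in bold.

| Rule | $(0.995,\,0.5)$ | $(0.86,\,0.86)$ |
|---|---|---|
| Borda count | 1.495 | **1.72** |
| Limit for Gaussian sources (standardized) | **2.58** | 2.16 |
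| Limit for sources uniform on $[-\frac12,\frac12]$ | 0.90 | **0.94** |

Both points are interior to the support of both models. The same program therefore orders the same percentiles differently, depending on the rest of the data. In particular, no fixed formula in the percentiles recovers $\alpha$ in both models.

## 8. Conclusions

For two lists following model (2), and weights in the stated range, the trace norm in bounded LLMP resolves disagreements by recovering the common signal. Our result concerns exact minimizers and gives no convergence rate. The proof uses the entry bound to match its upper and lower estimates, and we do not know whether the bound can be removed. Larger even numbers of lists also remain open.

# Supplementary Material

## A. Notation

Limits are taken as $m\to\infty$, so $\kappa\to\infty$. Constants may depend on $p,q$. Shift $\alpha$ to have median zero, and let $P,Q$ be the distribution functions of $p,q$.

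Represent an example by $x=(t,\psi)=(P(\alpha),Q(\beta))$, which is uniform on the unit square. We write $\alpha,\beta,p,q$ for the corresponding values at $x$, and put
$$\sigma(x,x')=\operatorname{sign}(t-t'),\qquad w(x)=2\pi\kappa\,q/p,$$
$$H=\lceil\log\kappa\rceil,\qquad h=H^{-5},\qquad K=H^8.$$

Log-concavity makes $I=p\circ P^{-1}$ positive and concave on $(0,1)$ [2]. Hence
$$c\min(t,1-t)\le I(t)\le C,\qquad |(\log I)'(t)|\le1/\min(t,1-t),$$
and the same holds for $q$.

The *core* is $[H^{-2},1-H^{-2}]^2$. Within distance $O(H^{-3})$ of a core point, $p$ and $q$ lie in $[cH^{-2},C]$ and vary by factors $1+o(1)$. If $x$ is in the core and $|t-t'|\le h$, then $|\alpha-\alpha'|=O(H^{-3})$. The values $\psi'$ for which $x'$ is concordant with $x$ then form an interval of length
$$(2+o(1))\,(q/p)\,|t-t'|.\tag{4}$$

The index $\nu$ always denotes an odd integer. Define $c_1$ by
$$\sum_{0<\pi\nu<y}\frac4{\pi\nu}=\frac2\pi(\log y+c_1)+o(1)\qquad(y\to\infty).$$

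## B. A one-dimensional problem

A *profile* is a measurable $g:(0,\infty)\to[0,2]$ with bounded support. Define
$$\tilde g(\omega)=\int_0^\infty g(a)\sin(\omega a)\,da,\qquad M(g)=\int_0^\infty a\,g(a)\,da,$$
$$F(g)=\int_0^\infty\Big(\Big|\frac1\omega-\tilde g(\omega)\Big|-\frac{\mathbf 1_{\omega<1}}\omega\Big)d\omega,\qquad\gamma=\inf_g\,\big(F(g)+M(g)\big).$$

Since $|\tilde g(\omega)|\le\omega M(g)$, we have $F(g)\ge-M(g)/2$. The profile $(1-a)_+$ has transform $1/\omega-\sin\omega/\omega^2$, and so has finite $F$. Thus $0\le\gamma<\infty$.

Replacing $g(a)$ by $g(a/\delta)$ subtracts $\log\delta$ from $F$ and multiplies $M$ by $\delta^2$. Therefore
$$F(g)+W M(g)\ge\gamma+\tfrac12\log W\qquad(W>0).\tag{5}$$
Set
$$\Gamma=\frac2\pi(\gamma+c_1)+\frac1\pi\int_{[0,1]^2}\log w.$$
This is the value in Theorem 2, with $C_0=\frac2\pi(\gamma+c_1)+\frac1\pi\log2\pi$.

## C. The upper bound

**Lemma 1.** $\mathbb E\min J\le\Gamma+o(1)$.

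*Proof.* Fix a profile $g$ with $F(g)<\infty$. Constants in this proof may depend on $g$.

**The blurred sign function.** For small $\delta$, put $G_\delta(a)=\operatorname{sign}(a)(1-g(|a|/\delta))$ on $[-\frac12,\frac12]$, and extend it by $G_\delta(a+1)=-G_\delta(a)$. Its Fourier series is $\sum_{\nu>0}a_\nu\sin(\pi\nu a)$, where
$$a_\nu=\frac4{\pi\nu}-4\delta\,\tilde g(\pi\nu\delta).$$

The function $1/\omega-\tilde g(\omega)-\sin\omega/\omega^2$ is integrable and entire of exponential type. By Bernstein's inequality, such a function has an integrable derivative [1]. Hence the integrand of $F(g)$ is integrable and of bounded variation, and its Riemann sums converge. This gives
$$\sum_{\nu>0}|a_\nu|=\frac2\pi\Big(F(g)+\log\frac1\delta+c_1\Big)+o(1)\qquad(\delta\to0).\tag{6}$$
We use the continuous version of $G_\delta$ given by its series. It is bounded by 1 in absolute value.

Let $\eta=\kappa^{-2/5}$. Let $S$ be the square wave $\operatorname{sign}\sin(\pi a)$ convolved with the triangular probability density on $[-\eta,\eta]$. Then $|S|\le1$, and $S(a)=\operatorname{sign}a$ for $\eta\le|a|\le1-\eta$. Its sine coefficients satisfy
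$$0\le b_\nu\le\frac4{\pi\nu}\min\big(1,(\nu\eta)^{-2}\big).$$
For $b\ge0$ and real $a$, we have $b+|a-b|\le|a|+2\min(b,(b-a)_+)$. Also $b_\nu-a_\nu\le4\pi\nu\delta^2M(g)$. Splitting the sum at $\nu=(\delta\eta)^{-1/2}$ yields
$$\sum b_\nu+\sum|a_\nu-b_\nu|\le\sum|a_\nu|+O(\delta/\eta).\tag{7}$$

**The matrix.** Tile the core by square cells of side $h$. In each cell take $\delta=w^{-1/2}$, evaluated at its center. Treat the complement of the core as one further cell, with $\delta=1/\kappa$. In every cell $\delta/\eta\to0$, uniformly.

Define $T_{jk}=G_\delta(t_j-t_k)$ if $j,k$ lie in the same cell, and $T_{jk}=S(t_j-t_k)$ otherwise. This matrix is feasible.

On any $\ell$ examples, the matrix $\big(\sin\pi\nu(t_j-t_k)\big)$ has trace norm at most $\ell$. Write $T$ as the matrix of $S$ plus a block-diagonal correction. Then (6) and (7) give
$$\frac{\mathbb E\|T\|_*}{m}\le\frac2\pi(F(g)+c_1)+\frac1\pi\int\log w+o(1).$$
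Here the outer cell contributes $O(H^{-2}\log\kappa)=o(1)$.

**The loss.** There are three kinds of concordant pairs.

- Pairs in one core cell contribute in expectation at most $(4+o(1))\kappa(q/p)\delta^2M(g)=(\frac2\pi+o(1))M(g)$ per unit area, by (4).
- Pairs in the outer cell incur loss only if $|t-t'|$ is within $O(1/\kappa)$ of 0 or 1. They contribute $O(H^{-2})$.
- A pair in different cells has a point in the core, so it incurs loss only if $|t-t'|<\eta$. Then $|\psi-\psi'|=O(\eta H^2)$, and the core point is within $O(\eta H^2)$ of its cell boundary. These pairs contribute $O(\kappa\eta^3H^4/h)=o(1)$.

Finally, let $F(g)+M(g)$ approach $\gamma$. ∎

## D. The lower bound

### D.1. From the sample to the square

Divide the square into $N^2$ equal boxes, where $N=\lceil\sqrt\kappa\,H^5\rceil$. Call the sample *regular* if every box contains $(1\pm H^{-2})m/N^2$ points. The assumption on $\lambda$ gives $m/N^2\ge H^6$ for large $m$. By Chernoff's bound, regularity fails with probability at most $2N^2e^{-H^2/3}\le1/\kappa$.

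Fix a regular sample and a feasible $T$ with $J(T)\le\Gamma+1$. All estimates below are uniform in these choices.

The matrix $(T^\top T)^{1/2}+iT$ is positive semidefinite and has operator norm at most $2m$. Write it as $(\langle u_j,u_k\rangle)$, with the inner product linear in its first argument. Then
$$\sum_j|u_j|^2=\|T\|_*,\qquad T_{jk}=\operatorname{Im}\langle u_j,u_k\rangle.$$
Let $u(x)$ be the average of the $u_j$ in the box containing $x$. Put
$$\tau(x,x')=\operatorname{Im}\langle u(x),u(x')\rangle\in[-1,1],\qquad d=1-\sigma\tau\in[0,2].$$

Call $(x,x')$ *safe* if all pairs of interior points of their two boxes are concordant. Regularity gives
$$\int|u|^2+\kappa\iint_{\rm safe}d\ \le\ (1-H^{-2})^{-2}J(T)\ \le\ J(T)+o(1).\tag{8}$$
If all four coordinates of a pair lie in $[\theta,1-\theta]$, with $\theta\ge2/N$, then the pair is safe whenever
$$|\alpha-\alpha'|-|\beta-\beta'|\ge C/(N\theta).\tag{9}$$

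### D.2. Random chains

Draw $b$ from $q$. Draw $y$ uniformly from $(0,q(b))$ and a velocity uniformly from $[-1,1]$. Starting at $B(0)=b$, move with this velocity as $\alpha$ increases, reflecting at the ends of the interval $\{q>y\}$. For $\alpha<0$, do the same backwards with fresh draws of $y$ and the velocity. The *chain* is
$$X(t)=\big(t,\ Q(B(P^{-1}(t)))\big).$$
Its law does not depend on $m$. In Sections D and E, expectations are over the chain.

Given $y$, position and velocity are independent and uniform on $\{q>y\}\times[-1,1]$, and the motion preserves this law. So at each $t\ne\frac12$, the second coordinate of $X(t)$ and the velocity are independent and uniform. The length $L(y)$ of the interval is also the density of $y$. Hence $\mathbb E[1/L]=\sup q<\infty$.

**Lemma 2.** *The quantity $D_X=\int_0^1\!\int_0^1d(X(t),X(t'))\,dt\,dt'$ satisfies $\mathbb ED_X=O(\kappa^{-1/10})$.*

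*Proof.* Put $\theta=\kappa^{-1/10}$ and draw $t,t'$ independently and uniformly. Outside an event of probability $O(\theta)$, the following hold:

- all coordinates of $X(t),X(t')$ lie in $[\theta,1-\theta]$;
- $|\alpha-\alpha'|\ge\theta$;
- both speeds are at most $1-\theta$, and both lengths $L$ are at least $\theta$.

The pair is then safe by (9).

By symmetry assume $|\alpha'|\ge|\alpha|$. Let $\alpha^\circ=\alpha$ if $\alpha,\alpha'$ have the same sign, and $\alpha^\circ=0$ otherwise. Condition on $B(\alpha)$, $B(\alpha^\circ)$ and the value of $y$ on the side of $\alpha'$. The velocity leaving $\alpha^\circ$ is still uniform, so $B(\alpha')$ has conditional density at most $1/L+1/|\alpha'-\alpha^\circ|$.

Since $|\alpha'-\alpha^\circ|\ge|\alpha'-\alpha|/2$, the law of $(X(t),X(t'))$ off the exceptional event has density $O(\theta^{-2})$. By (8), $\mathbb ED_X=O(\theta+\theta^{-2}H/\kappa)=O(\theta)$. ∎

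### D.3. Fourier analysis along a chain

Put $U(t)=u(X(t))$, extended by $U(t+1)=-U(t)$. Define
$$U_\nu=\int_0^1U(t)e^{-i\pi\nu t}dt,\qquad K'=K-K/H,\qquad\Delta=\mathbb E\sum_{0<\pi\nu<K'}|U_{-\nu}|^2.$$

**Lemma 3.** $J(T)\ge\Gamma+\Delta-o(1)$.

*Proof.* For any interval $A\subset[0,1]$, expanding the squares gives
$$\Big|\int_AUe^{-i\omega t}\Big|^2-\Big|\int_AUe^{i\omega t}\Big|^2=2\iint_{A^2}\tau(X(t),X(t'))\sin\omega(t-t')\,dt\,dt'.\tag{10}$$

**Low frequencies.** Take $A=[0,1]$ and $\omega=\pi\nu>0$. With $\sigma$ in place of $\tau$, the right side of (10) equals $4/(\pi\nu)$. Hence
$$|U_\nu|^2\ge\frac4{\pi\nu}+|U_{-\nu}|^2-2D_X.\tag{11}$$

Define the windowed spectrum
$$\mu_z(\omega)=\frac1{2\pi h}\Big|\int_z^{z+h}U(t)e^{-i\omega t}dt\Big|^2.$$
Parseval's identity gives
$$\int_0^1\mu_z(\omega)\,dz=\sum_\nu|U_\nu|^2k(\omega-\pi\nu),\qquad k(\omega)=\frac1{2\pi h}\Big|\int_0^he^{i\omega t}dt\Big|^2.$$
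Here $k$ is a probability density with $k(\omega)\le1/(h\omega^2)$. For $|\pi\nu|<K'$, its translate $k(\cdot-\pi\nu)$ therefore has mass $1-O(H^{-2})$ in $[-K,K]$.

We have $\int|u|^2=\mathbb E\sum_\nu|U_\nu|^2$, and $K\,\mathbb ED_X\to0$ by Lemma 2. Summing (11), we obtain
$$\int|u|^2\ge\mathbb E\int_0^1\!\!\int_{|\omega|>K}\mu_z\,d\omega\,dz+\frac2\pi(\log K+c_1)+\Delta-o(1).\tag{12}$$

**High frequencies.** Call the window $[z,z+h]$ *good* if $X(z)$ is in the core, the window avoids $\frac12$, and the chain has speed at most $1-H^{-2}$ and no reflection in it. For uniform $z$, the window is good with probability $1-O(H^{-2})$. In particular, reflections cost only $O(H^{-3})\,\mathbb E[1/L]$, because a window starting in the core has $\alpha$-length $O(H^{-3})$.

For a good window, define a profile supported on $(0,h)$ by
$$g_z(a)=\frac1h\int_z^{z+h-a}d(X(t+a),X(t))\,dt.$$
The same integral with $\tau$ in place of $d$ equals $1-a/h-g_z(a)$. Taking sine transforms and using (10),
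$$\frac1\omega-\tilde g_z(\omega)=\frac\pi2\big(\mu_z(\omega)-\mu_z(-\omega)\big)+\frac{\sin\omega h}{h\omega^2}.$$
Use this identity for $\omega>K$, and the bound $|\tilde g_z|\le\omega M(g_z)$ for $\omega\le K$. Then
$$F(g_z)\le\log K+\frac{K^2}2M(g_z)+\frac\pi2\int_{|\omega|>K}\mu_z+\frac1{hK}.$$

Fix $\varepsilon\in(0,1)$ and write $w_z=w(X(z))$. On the core, $K^2=o(w_z)$. Applying (5) with $W=(1-\varepsilon)w_z-K^2/2$ gives
$$\int_{|\omega|>K}\mu_z+(1-\varepsilon)\frac2\pi w_zM(g_z)\ \ge\ \frac2\pi(\gamma-\log K)+\frac1\pi\log\big((1-\varepsilon)w_z\big)-o(1).\tag{13}$$

**Accounting for the loss.** We claim that
$$\mathbb E\int_{\rm good}\frac2\pi w_zM(g_z)\,dz\le(1+o(1))\,\kappa\iint_{\rm safe}d+o(1).\tag{14}$$
The integrand is
$$\frac{4\kappa q}{p\,h}\iint_{z<t'<t<z+h}(t-t')\,d(X(t),X(t'))\,dt\,dt'.$$

Fix $t'<t$. The starting points of windows containing both have measure at most $h$. Let $x'=X(t')$, and let $v$ be the velocity there. The pair $(\psi',v)$ has density $\frac12$. In a good window, the second coordinate of $X(t)$ is $\psi=Q(\beta'+v(\alpha-\alpha'))$, so
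$$d\psi=(1+o(1))\,(q/p)(t-t')\,dv.$$
Thus the left side of (14) is at most $(2+o(1))\kappa\iint_\Omega d$. Here $\Omega$ consists of the pairs within $O(H^{-3})$ of the core that satisfy $t>t'$ and $|\beta-\beta'|\le(1-H^{-2})(\alpha-\alpha')$.

By (9), these pairs are safe unless $\alpha-\alpha'=O(H^4/N)$. The exceptions have measure $O(H^8/N^2)=o(1/\kappa)$. Since $d$ is symmetric, (14) follows.

**Conclusion.** Average (13) over the good windows and discard the nonnegative contribution of the others to (12). Since $\log(q/p)$ is integrable and $H^{-2}\log\kappa\to0$, we have $\mathbb E\int_{\rm good}\log w_z\,dz=\int\log w+o(1)$. Combining (8), (12), (13) and (14) gives
$$J(T)\ge\Gamma+\Delta+\tfrac1\pi\log(1-\varepsilon)-o(1).$$
Let $\varepsilon\to0$. ∎

## E. Near-minimizers

**Lemma 4.** *Along any sequence of regular samples and feasible matrices with $J(T)\le\Gamma+o(1)$, we have $\|T-\sigma\|_1=o(m^2)$.*

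*Proof.* Lemma 3 gives $\Delta\to0$. For $f\in L^2([0,1]^2)$, define $A_mf=\int fu$. This vector equals $\sum_jz_ju_j$ with $\sum|z_j|^2\le(1+o(1))\|f\|_2^2/m$, by regularity. Hence $\|A_m\|^2\le2+o(1)$, and
$$\mathcal Z=\{f:\ |A_mf|\to0\}$$
is a closed subspace.

**The annihilator of $\mathcal Z$.** Let $\Theta$ be a bounded function of the chain, and fix $\nu>0$. There is an $f\in L^2$ such that
$$\int f\phi=\mathbb E\Big[\Theta\int_0^1\phi(X(t))e^{i\pi\nu t}dt\Big]\qquad\text{for all }\phi\in L^2.$$
Then $A_mf=\mathbb E[\Theta U_{-\nu}]$ tends to zero in norm, so $f\in\mathcal Z$.

Now suppose that $\int f\phi=0$ for all $f\in\mathcal Z$. Since $\Theta$ is arbitrary, almost surely $\int_0^1\phi(X(t))e^{i\pi\nu t}dt=0$ for every $\nu>0$. Equivalently, $e^{-i\pi t}\phi(X(t))$ belongs to the Hardy space of the circle $\mathbb R/\mathbb Z$. A Hardy function that vanishes on a set of positive measure vanishes almost everywhere [4].

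Take two chains $X,X'$ with the same starting value $b$ and the same backward half, and with conditionally independent forward halves. The difference $\phi\circ X-\phi\circ X'$ vanishes for $t<\frac12$. It therefore vanishes for almost every $t>\frac12$ as well.

Fix such a $t$, so that $\alpha>0$. Given $b$, the positions $B(\alpha)$ and $B'(\alpha)$ are independent. Considering only paths without reflection, each has density at least
$$\frac1{2\alpha}\min\Big(1,\frac{q(\beta)}{q(b)}\Big)\qquad\text{for }|\beta-b|<\alpha.$$
So for almost every $b$, the function $\beta\mapsto\phi(t,Q(\beta))$ is almost everywhere constant on $(b-\alpha,b+\alpha)\cap\{q>0\}$. These intervals overlap, and hence $\phi(t,\cdot)$ is almost everywhere constant. Exchanging the two halves gives the same conclusion for $t<\frac12$.

The annihilator of $\mathcal Z$ thus contains only functions of $t$. Consequently, $\mathcal Z$ contains every $f$ with $\int f(t,\psi)\,d\psi=0$ for almost all $t$.

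**Identifying the limit.** For real $f$ of this kind and any real $f'\in L^2$,
$$\iint f(x)f'(x')\tau(x,x')=\operatorname{Im}\langle A_mf,A_mf'\rangle\to0.$$
By skew-symmetry, every weak $L^2$ limit point $\tau_\infty$ of $\tau$ depends only on $(t,t')$.

Every concordant pair of interior points is eventually safe, and $\iint_{\rm safe}d=O(H/\kappa)$ by (8). Hence $\tau_\infty=\sigma$ on concordant pairs. For each $t\ne t'$, the concordant pairs $(\psi,\psi')$ have positive measure. Therefore $\tau_\infty=\sigma$ almost everywhere, and $\iint d\to0$.

Finally, $\sigma$ is constant on each pair of boxes in different columns. By regularity,
$$m^{-2}\|T-\sigma\|_1\le(1+H^{-2})^2\iint d+O(1/N)\to0.\qquad∎$$

## F. Proofs of the main statements

**Proof of Theorem 2.** On regular samples, $\min J\ge\Gamma-o(1)$ by Lemma 3. Always $J\ge0$, and irregular samples have probability at most $1/\kappa=o(1/\Gamma)$. So $\mathbb E(\Gamma-\min J)_+\to0$. Together with Lemma 1, this gives $\mathbb E|\min J-\Gamma|\to0$. ∎

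**Proof of Theorem 1.** By Theorem 2, there are $\varepsilon_m\to0$ such that, with probability tending to one, the sample is regular and $\min J\le\Gamma+\varepsilon_m$. If the first assertion failed, we could choose a sequence of such samples and minimizers contradicting Lemma 4.

Let $r_j$ be the rank of $\alpha_j$. Taking row averages gives
$$\frac1m\sum_j\Big|s_j-\frac{2r_j-m-1}m\Big|\to0$$
in probability. A pair with $|r_j-r_k|>\varepsilon m$ is ordered correctly unless one of its two errors is at least $\varepsilon$. Letting $\varepsilon\to0$ proves the second assertion. ∎

**Proof of Corollary 1.** By the Glivenko–Cantelli theorem, the percentiles converge uniformly to $\Phi(\xi_j)$ and $\Phi(\zeta_j)$. The score of a typical example in Algorithm 1 therefore differs from $2\alpha_j$ by $o(1)$ in probability. Theorem 1 gives (a).

In (b), take $\alpha=\rho+(\epsilon^{(1)}+\epsilon^{(2)})/2$ and $\beta=(\epsilon^{(1)}-\epsilon^{(2)})/2$, which are independent normal variables. Given all undistorted scores, $\rho_j-\rho_k$ is normal, and its mean is a fixed positive multiple of $\alpha_j-\alpha_k$. Ranking by $\alpha$ thus minimizes the error probability of every pair, and Theorem 1 applies.

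Near the two points of Table 1, the Borda count orders pairs opposite to $\alpha$. These pairs have positive limiting frequency, and their conditional error probability exceeds $\frac12$ by a constant. ∎

**Proof of Proposition 1.** For odd $n$, moving an entry away from its majority value increases the sum of the absolute losses by at least the distance moved. Hence $\lambda\|T-T^{\rm maj}\|_1\le\|T^{\rm maj}\|_*$.

For $|j-k|<m$, the numbers $\operatorname{sign}(j-k)$ are the Fourier coefficients of a multiple of the conjugate Dirichlet kernel, whose $L^1$ norm is $O(\log m)$ [8]. Each $T^{(i)}$ is therefore a combination, of total weight $O(\log m)$, of rank-one matrices with entries of modulus one. An entrywise product of at most $n$ of them has trace norm at most $m\,O(\log m)^n$. Majority is a fixed odd multilinear polynomial in its $n$ arguments, so $\|T^{\rm maj}\|_*\le C_n\,m(\log m)^n$. ∎
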